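# Queue-Regret versus Buffer Overflow: The Exact Frontier for Learning Unknown Service Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a scheduler must match queues to servers whose service probabilities it does not know. It should have small *queue-regret*, the expected excess queue-length over an informed genie. It should also rarely overflow: the probability of a backlog above $x$ should decay exponentially in $x$, at all times. In classical bandits the analogous goals, logarithmic regret and exponential tails, are incompatible.

We show that in the queueing bandit they are compatible, and we determine the exact tradeoff. Any positive overflow exponents that a policy can attain on all instances can be attained with queue-regret $O(1/t)$. The attainable constants, one for each queue, are given by a Lai–Robbins program with a new right-hand side. For a single queue the program has a closed form. Keeping a fixed fraction of the genie's exponent raises the optimal queue-regret from order $1/(\epsilon t)$ to order $1/(\epsilon^2t)$, where $\epsilon$ is the spare capacity. The tail of a regret-optimal policy is limited by the slowest server that can stabilize the queue.

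## 1 Introduction

In the stochastic multi-armed bandit (MAB), efficiency on average costs reliability. A policy with logarithmic regret settles on a wrong arm, and suffers linear regret, with a probability that decays only polynomially (Salomon and Audibert 2011, Fan and Glynn 2024).

This is a particular concern when the arms are servers. In the *queueing bandit* of Krishnasamy, Sen, Johari and Shakkottai (2021), henceforth KSJS, jobs wait while the scheduler learns. KSJS compare its queue-length vector with that of a genie through the queue-regret
$$\Psi(t)=\mathbb E[Q(t)-Q^*(t)].$$
They show that after an early stage of growth, the best decay rate lies between $1/t$ and $\log^3t/t$.

Buffers, however, are sized by tail probabilities. On an instance $\nu$, the genie's backlog exceeds $x$ with probability at most of order $e^{-\theta^*(\nu)x}$, at every time. Suppose we require a learner to have exponent $I(\nu)$ on each instance. What does this cost in queue-regret?

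The answer is a change to the constraint of Lai and Robbins (1985). If a policy uses each suboptimal schedule $\kappa$ about $n_\kappa\log t$ times on $\nu$, then it needs
$$\sum_\kappa n_\kappa\,\mathrm{KL}_\kappa(\nu,\nu')\ \ge\ \max\left\{1,\ \frac{I(\nu')}{\theta^*(\nu)}-1\right\}\tag{1}$$
for every instance $\nu'$ that can be confused with $\nu$. We prove that this is the only interaction between the two objectives.

### 1.1 Contributions

Our theorems cover the multi-queue switch of KSJS.

**The late stage:** We prove that (1) is necessary (Theorem 2) and give a policy that meets it (Theorem 4). Together these identify the attainable pairs of queue-regret vectors and overflow exponents (Theorem 6). The upper bound holds at every large $t$, while the lower bound holds even for cumulative queue-regret. In particular, tail guarantees never cost more than a constant factor on a given instance (Corollary 5).

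**The heavily loaded regime:** That factor is unbounded as the load grows. For one queue we compute the frontier and its heavy-traffic limit (Corollary 8). We also find exactly which tail guarantees are compatible with optimal queue-regret (Corollary 9). Speeding up a bad server can make them much worse.

## 2 Related Work

**MAB algorithms:** With right-hand side $1$, (1) is the program of Lai and Robbins (1985) and Graves and Lai (1997). Xu et al. (2026) obtain the corresponding frontier of regret vectors in a matching bandit without queues. Our lower bound adapts the change of measure that Salomon and Audibert (2011) and Fan and Glynn (2024) use for regret tails. The ratio of divergences behind Corollary 9 also appears in the latter. Simchi-Levi et al. (2023) determine how much regret a lighter tail requires. Testing an estimated instance, with a fallback if the test fails, follows Lattimore and Szepesvári (2017) and Dong and Ma (2023).

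**Bandits for queues:** Stahlbuhk et al. (2021) explore when the queue is empty, exploit until a time-out, and then run a recovery phase. Lee and Kim (2026) add a backlog threshold and a fresh robust learner for recovery. We borrow this three-phase structure. In both papers exploration at an empty queue is free, so cumulative queue-regret is bounded. In the KSJS model the schedule precedes the arrival, and every exploration has a cost. Freund et al. (2023) bound the peak of the time-averaged mean backlog.

**Switch scheduling:** With known service rates, overflow exponents are studied by Stolyar (2008) and Venkataramanan and Lin (2013). With unknown rates, Yang et al. (2023) prove an exponential tail at all times for MaxWeight with discounted UCB. These papers do not relate the exponent to queue-regret.

## 3 Problem Setting

### 3.1 A Single Queue Model

In slot $t$ the scheduler picks one of $K\ge2$ servers. It then observes a Bernoulli arrival $A(t)$ and that server's Bernoulli offered service $S(t)$, even if the queue is empty. The backlog evolves as
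$$Q(t)=(Q(t-1)+A(t)-S(t))^+ .$$

Let $\phi(p)=\log\frac p{1-p}$. For arrival rate $\lambda$ and a fixed server of rate $\mu>\lambda$, put $\theta=\phi(\mu)-\phi(\lambda)$. The stationary backlog satisfies $\mathbb P[Q\ge x]=e^{-\theta x}$ for integers $x\ge0$, and
$$\mathbb E\,e^{\beta(A-S)}<1\iff0<\beta<\theta .\tag{2}$$

### 3.2 The General Model: A Multi-Queue Switch

There are $U\le K$ such queues, initially empty. In each slot a policy chooses a matching $\kappa$ from the set $\mathcal M$ of injective maps $[U]\to[K]$, using past observations and private randomness. An instance is $\nu=(\lambda,\mu)$, with arrival rates $\lambda_u$ and service rates $\mu_{uk}$ in $(0,1)$. All arrivals and services are independent.

As in KSJS, we work on the open set $\mathcal S$ of stable instances with a unique optimal matching. That is:

- each queue has a unique best server $\kappa_u^*$, of rate $\mu_u^*$;
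- these servers are distinct;
- $\epsilon_u=\mu_u^*-\lambda_u>0$ for every $u$.

The genie always schedules $\kappa^*=\kappa^*(\nu)$. Write $\Delta_{uk}=\mu_u^*-\mu_{uk}$ and
$$\theta(\nu,\kappa)=\min_u\big(\phi(\mu_{u\kappa_u})-\phi(\lambda_u)\big)^+,\qquad\theta^*(\nu)=\theta(\nu,\kappa^*).$$

Throughout, $\|\cdot\|$ is the maximum norm. We use the coupling of KSJS, in which one uniform variable per queue and slot drives all servers. Thus $S_u(t)\le S_u^*(t)$ and $Q_u(t)\ge Q_u^*(t)$.

**Definition 1.** The *overflow exponent* of a policy on $\nu$ is
$$J(\nu)=\liminf_{x\to\infty}-\frac1x\log\sup_t\mathbb P_\nu\big[\|Q(t)\|\ge x\big].$$
A function $I:\mathcal S\to(0,\infty)$ is *admissible* if some policy has $J\ge I$ on $\mathcal S$, whatever its regret.

The genie has exponent $\theta^*$.

**Definition 2.** A policy is *log-consistent* if $\sum_{t\le T}\Psi_u(t)=O(\log T)$ for every $u$ and every $\nu\in\mathcal S$.

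## 4 The Late Stage

We first compute the cost of a suboptimal slot. Let $p_{u,d}(x)$ be the probability that the genie's queue $u$, started from $x$, is positive at all times $0,\dots,d$. The next identity is a performance-difference formula in the sense of Kakade and Langford (2002).

**Lemma 1.** For every policy,
$$\Psi_u(t)=\sum_{s=1}^t\mathbb E\Big[\Delta_{u\kappa_u(s)}\;p_{u,t-s}\big(Q_u(s-1)+A_u(s)\big)\Big].$$
The function $p_{u,d}$ is nondecreasing, $p_{u,d}(0)=0$, and $\sum_{d\ge0}p_{u,d}(1)=1/\epsilon_u$.

Exploration is therefore cheapest when the system is empty. We assign to an exploration vector $n\in\mathbb R_+^{\mathcal M}$ the costs
$$G_u(\nu,n)=\frac{\lambda_u}{\epsilon_u}\sum_\kappa n_\kappa\Delta_{u\kappa_u}.$$

Let $\mathrm{Alt}(\nu)$ be the set of $\nu'\in\mathcal S$ that agree with $\nu$ on the arrival rates and on the links of $\kappa^*(\nu)$, but have a different optimal matching. Put
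$$\mathrm{KL}_\kappa(\nu,\nu')=\sum_u\mathrm{KL}(\mu_{u\kappa_u},\mu'_{u\kappa_u}),$$
where $\mathrm{KL}$ is the Bernoulli divergence. Define the convex set
$$\mathcal N_I(\nu)=\big\{n\in\mathbb R_+^{\mathcal M}:\ (1)\text{ holds for all }\nu'\in\mathrm{Alt}(\nu)\big\}.$$

### 4.1 An Asymptotic Lower Bound

**Theorem 2.** Let a log-consistent policy have $J\ge I$ on $\mathcal S$, for some function $I\ge0$. For every $\nu\in\mathcal S$ there is $n\in\mathcal N_I(\nu)$ such that, for all $w\in\mathbb R_+^U$,
$$\limsup_{t\to\infty}\,t\,w\cdot\Psi(t)\ \ge\ \limsup_{T\to\infty}\frac1{\log T}\sum_{t\le T}w\cdot\Psi(t)\ \ge\ w\cdot G(\nu,n).$$

*Proof outline.* Consider a single queue. Near time $T$, the policy cannot change servers in response to events that are much more likely than $1/T$. It must therefore let the backlog rise to about $x=\log T/\theta^*(\nu)$ without reacting.

Let $D$ be the left side of (1). Under $\nu'$, the observations imitate $\nu$ with probability about $T^{-D}$. The backlog then reaches $x$ with probability about $1/T$. Hence $e^{-I(\nu')x}\gtrsim T^{-1-D}$, which is the new term in (1). Section 8 gives the proof. ∎

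The overflow in this argument occurs at a time exponential in $x$, long after the early stage has ended.

### 4.2 Achieving the Asymptotic Bound

Our policy uses a recovery routine as a black box. Let $X_u(t)=\sum_{s\le t}(A_u(s)-S_u(s))$.

**Definition 3.** A policy *drains at rate* $I:\mathcal S\to(0,\infty)$ if $\mathbb E_\nu e^{\beta X_u(t)}\to0$ for all $u$, all $\nu\in\mathcal S$ and all $0<\beta<I(\nu)$.

One example is the *bottleneck rule*. For each link, keep the sum of $A_u-S_u$ over the slots in which that link was used, and schedule a matching whose largest sum is smallest. For one queue this resembles the satisficing rule of Tamatsukuri and Takahashi (2019).

**Lemma 3.**

(a) A policy with $J\ge I>0$ drains at rate $I$.

(b) The bottleneck rule drains at rate $\theta^*/K$.

(c) If some policy drains at rate $I$, then $I\le\theta^*$.

A *cycle* runs from one time at which all queues are empty to the next such time. Number the cycles $z=1,2,\dots$, and let *epoch* $i$ consist of the cycles with $e^i\le z<e^{i+1}$.

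Each epoch has probing rates $\rho_{i,\kappa}$. It also uses a *certificate* $(\hat\kappa,g)$ issued at the end of the previous epoch. The certificate consists of a matching and an integer backlog up to which that matching is trusted.

> **Algorithm 1 (cycle $z$ of epoch $i$, given a draining policy $\pi_0$).**
>
> 1. *Probe.* In the first slot, schedule each $\kappa$ with probability $\rho_{i,\kappa}/z$ and record the outcome as a probe of $\kappa$. With the remaining probability, schedule $\hat\kappa$.
> 2. *Exploit.* Schedule $\hat\kappa$ until the cycle ends, $\|Q\|$ reaches $g$, or the cycle is $g^3$ slots old.
> 3. *Recover.* While $x=\|Q\|>0$, run a fresh copy of $\pi_0$ for $\lfloor\sqrt x\rfloor$ slots.

Section 7.3 defines the rates and certificates. Typically the rates follow an exploration vector for an estimate $\hat\nu$, and $g$ is slightly above $i/\theta^*(\hat\nu)$, the level singled out by the lower bound.

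Call a continuous map $n:\mathcal S\to\mathbb R_+^{\mathcal M}$ a *plan* for $I$ if $n(\nu)\in\mathcal N_I(\nu)$ for every $\nu$.

**Theorem 4.** Suppose $\pi_0$ drains at rate $I$, and let $n^1,n^2,\dots$ be plans for $I$. Then Algorithm 1 has $J\ge I$ on $\mathcal S$. For every $\nu\in\mathcal S$ and $w\in\mathbb R_+^U$, all limit points of $t\,w\cdot\Psi(t)$ lie between the lower and upper limits of $w\cdot G(\nu,n^j(\nu))$ as $j\to\infty$. In particular, a single plan $n$ gives $t\Psi(t)\to G(\nu,n(\nu))$.

*Proof outline.* Trusting a wrong matching $\kappa$ up to level $g$ inflates the exponential moment of the backlog by a factor of order at most $e^{(I(\nu)-\theta(\nu,\kappa))^+g}$. Constraint (1) makes wrong certificates just rare enough to pay for this. Under a correct certificate, recovery has probability $o(1/t)$. The queue-regret therefore comes from the probes alone. ∎

**Corollary 5.** For every admissible $I$, some policy has $J\ge I$ and $\Psi(t)=O(1/t)$ on every instance. The function $\theta^*/K$ is admissible.

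### 4.3 The Frontier

Call $I$ *regular* if it is uniformly continuous in the log-odds $\phi(\lambda_u),\phi(\mu_{uk})$. Examples are $\gamma\theta^*$ and $\min\{\gamma\theta^*,\theta_0\}$, for positive constants $\gamma$ and $\theta_0$.

**Theorem 6.** Let $I$ be admissible and regular.

(a) Let $r:\mathcal S\to\mathbb R_+^U$ be continuous. There is a policy with
$$J(\nu)\ge I(\nu)\quad\text{and}\quad\limsup_{t\to\infty}t\Psi_u(t)\le r_u(\nu)\qquad\text{for all }u\text{ and }\nu$$
if and only if every $\nu$ has some $n\in\mathcal N_I(\nu)$ with $G(\nu,n)\le r(\nu)$.

(b) For strictly positive weights $w$, let $V(\nu)=\inf_{n\in\mathcal N_I(\nu)}w\cdot G(\nu,n)$. One policy has $J\ge I$ and $t\,w\cdot\Psi(t)\to V(\nu)$ on every instance. No log-consistent policy with $J\ge I$ has a smaller upper limit on any instance.

## 5 The Single Queue and the Heavily Loaded Regime

Let $U=1$. We first record which proportional guarantees are possible, and that they require watching the queue.

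**Proposition 7.**

(a) For $\gamma>0$, the function $\gamma\theta^*$ is admissible if and only if $\gamma\le1/K$.

(b) Suppose a policy ignores arrivals and queue-lengths, and on every instance uses suboptimal servers $o(T)$ times in expectation by time $T$. Then $J(\nu)=0$ whenever some server has $\mu_k<\lambda$.

Part (b) covers UCB1, Thompson sampling, and the algorithms Q-UCB and Q-ThS of KSJS.

**Corollary 8.** Let $0<\gamma\le1/K$. Among log-consistent policies with $J\ge\gamma\theta^*$, the least value of $\limsup_t t\Psi(t)$ is
$$V_\gamma(\nu)=\frac\lambda\epsilon\sum_{k\ne\kappa^*}\Delta_k\sup_{\mu^*<p<1}\frac{\max\Big\{1,\ \gamma\,\frac{\phi(p)-\phi(\lambda)}{\phi(\mu^*)-\phi(\lambda)}-1\Big\}}{\mathrm{KL}(\mu_k,p)} .$$
One policy attains it on all instances. For fixed $\mu$, as $\lambda\uparrow\mu^*$,
$$\epsilon^2V_\gamma\ \to\ \gamma\,(\mu^*)^2(1-\mu^*)\sum_{k\ne\kappa^*}\Delta_k\sup_{\mu^*<p<1}\frac{\phi(p)-\phi(\mu^*)}{\mathrm{KL}(\mu_k,p)}\ \in(0,\infty).$$

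With no tail requirement, Theorem 2 gives the lower bound
$$V_0(\nu)=\frac\lambda\epsilon\sum_{k\ne\kappa^*}\frac{\Delta_k}{\mathrm{KL}(\mu_k,\mu^*)},$$
which has order $1/\epsilon$. Call a policy *efficient* if $\limsup_t t\Psi(t)\le V_0$ on every instance.

**Corollary 9.** Let $I$ be admissible. An efficient policy with $J\ge I$ exists if and only if $I\le\Gamma$ on $\mathcal S$, where
$$\Gamma(\nu)=\min_{k:\ \lambda<\mu_k<\mu^*}\big(\phi(\mu_k)-\phi(\lambda)\big)\Bigg(1+\sum_{j\ne k:\ \mu_j\ge\mu_k}\frac{\log(1-\mu_j)}{\log(1-\mu_k)}\Bigg)$$
and $\min\emptyset=\infty$. In particular, some efficient policy has $J\ge\min\{\theta^*/K,\Gamma\}$.

For example, take $K=2$, $\lambda=0.5$ and $\mu_1=0.9$, so that $\theta^*\approx2.20$.

- If $\mu_2=0.49$, an efficient policy can have exponent at least $\theta^*/2$.
- If $\mu_2=0.51$, every efficient policy has exponent at most $\Gamma\approx0.17$.

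In the second case an efficient policy needs about 13 times the genie's buffer, or more, for the same small overflow probability. An unstable server reveals itself through the backlog. A barely stable one looks like the best server of a heavily loaded system.

## 6 Discussion and Conclusion

The backlog warns the scheduler of its mistakes, which is why exponential tails can coexist with logarithmic exploration. But the warning is useful only above the level that the genie itself reaches with probability $1/t$. Below that level, protection must come from exploration, in the amount given by (1).

Our results are asymptotic. Algorithm 1 enumerates matchings and candidate instances, and is not meant for practical use. We also rely on the unique optimal matching. Without it the genie's schedule depends on the backlog, and we do not know the analogue of (1).

## 7 Proof of the Upper Bound

The constants $C,c>0$ may change between lines. They may depend on the instance, the inputs to the algorithm and the exponents fixed in a statement. They never depend on time, epoch or certificate.

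Each choice precedes its outcome. Hence the outcomes of successive uses of a link are i.i.d. Likewise, the outcomes of successive probes of each matching form independent i.i.d. sequences.

### 7.1 Proofs of Lemmas 1 and 3

*Proof of Lemma 1.* Drop the index $u$. Let $v_d(x)$ be the genie's mean backlog $d$ slots after starting from $x$. Coupled copies started from $x\ge1$ and $x-1$ differ by one until the upper copy hits zero, and agree afterwards. Hence $v_d(x)-v_d((x-1)^+)=p_d(x)$. Telescoping gives
$$\Psi(t)=\sum_{s=1}^t\mathbb E\big[v_{t-s}(Q(s))-v_{t-s+1}(Q(s-1))\big].$$

Given $y=Q(s-1)+A(s)$, a server of rate $\mu$ makes the conditional mean of $v_{t-s}(Q(s))$ equal to $v_{t-s}(y)-\mu p_{t-s}(y)$. The subtracted term is the mean of the same expression with $\mu^*$. This proves the identity.

Monotonicity of $p_d$ follows by coupling. The sum $\sum_dp_d(1)$ is the mean passage time from 1 to 0, which is $1/\epsilon$ by Wald's identity. ∎

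*Proof of Lemma 3.* (a) Write $X_u=Q_u-Y_u$, where $Y_u$ counts unused service. For $\beta<I(\nu)$, the variables $e^{\beta Q_u(t)}$ are uniformly integrable. By Fatou's lemma, $\liminf_tQ_u(t)<\infty$ almost surely.

Whenever $Q_u\le b$, the next $b+1$ slots all have a service and no arrival with conditional probability bounded away from zero. This increases $Y_u$, so $Y_u\to\infty$ by the conditional Borel–Cantelli lemma. Thus $X_u(t)\to-\infty$ in probability. Since $X_u\le Q_u$, uniform integrability finishes the proof.

(b) The sum kept for a link follows a random walk indexed by the uses of that link. Let $M$ be the largest value ever reached by the walks of the $U$ optimal links. Then $\mathbb P[M\ge y]\le Ue^{-\theta^*y}$.

A link is scheduled only when its sum is at most $M$. So every sum is at most $M+1$, and $X_u(t)\le K(M+1)$. Each queue uses some link infinitely often. Almost surely, a nondegenerate random walk that is bounded above tends to $-\infty$. Hence $X_u(t)\to-\infty$, and dominated convergence applies for $\beta<\theta^*/K$.

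(c) This follows from $S_u\le S_u^*$ and (2). ∎

### 7.2 One Cycle

**Lemma 10.** Fix $\nu$ and a policy for which $\mathbb Ee^{\alpha X_u(t)}\to0$ for all $u$ and all $0<\alpha<b$. Run Step 3 of Algorithm 1 with this policy from a state of norm $x\ge1$, and let $\tau$ be the emptying time. For $0<\beta<\beta'<b$,
$$\mathbb E\big[e^{\beta\|Q(d)\|};\ \tau>d\big]\le Ce^{\beta'x-c\sqrt d}.$$

*Proof.* We use an exponential drift argument in the style of Hajek (1982). Fix $\alpha\in(\beta,\beta')$. Consider one run of length $l=\lfloor\sqrt y\rfloor$, which takes the norm from $y$ to $y'$. The system cannot empty before the run ends.

If $y\ge4$, each queue ends the run at no more than $\max\{y+X_u(l),l\}=y+X_u(l)$. So there is $y_1$ such that $\mathbb Ee^{\alpha y'}\le e^{\alpha y}/2$ for $y>y_1$. For $1\le y\le y_1$ we have $y'\le2y_1$, and $y'\le y-1$ with probability at least some $p>0$.

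For small $a>0$, put
$$W(y)=e^{\alpha y}+a^{-y_1}(1-a^y).$$
The mean increment of $W$ is at most $a-e^{\alpha y}/2$ when $y>y_1$. It is at most $e^{2\alpha y_1}-(p-a)/a$ when $1\le y\le y_1$. For small enough $a$, both bounds are at most $-e^{\alpha y}/4\le-cW(y)$. Hence the norm $x_r$ after $r$ runs satisfies
$$\mathbb E\big[e^{\alpha x_r};\ x_0,\dots,x_r>0\big]\le Ce^{\alpha x-cr}.$$

Since $\sqrt{x_{r+1}}\le\sqrt{x_r}+1/2$, the first $r+1$ runs take at most $(\sqrt x+r+1)^2$ slots. If time $d$ falls in run $r+1$, then $r\ge\sqrt d-\sqrt x-1$ and
$$\beta\|Q(d)\|\le\beta(x_r+\sqrt{x_r})\le\alpha x_r+C.$$
Sum over these $r$, and use $\alpha x+c\sqrt x\le\beta'x+C$. ∎

By (2), the lemma also applies to the policy that always schedules $\kappa$, with $b=\theta(\nu,\kappa)$, when this is positive.

**Lemma 11.** Consider a cycle with certificate $(\kappa,g)$ and any first matching. Measure time from its start, and let $\tau$ be its length. For $0<\beta<I(\nu)$,
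$$\mathbb E\big[e^{\beta\|Q(d)\|};\ \tau>d\big]\le C\exp\Big\{\big(I(\nu)-\theta(\nu,\kappa)\big)^+g-cd^{1/3}\Big\}.\tag{3}$$
If $\kappa=\kappa^*$, the cycle enters recovery with probability at most $Cg^3e^{-\theta^*g}$.

*Proof.* Write $I=I(\nu)$ and $\theta=\theta(\nu,\kappa)$, and fix $\beta'\in(\beta,I)$. Let $\sigma$ be the first time $s\ge1$ with $\|Q(s)\|\ge g$ or $s=g^3$. Up to time $\sigma$ the norm is at most $g$. We claim that
$$\mathbb E\big[e^{\beta'\|Q(s)\|};\ s\le\sigma,\ s<\tau\big]\le Ce^{(I-\theta)^+g-cs^{1/3}}.\tag{4}$$

If $\theta=0$, the left side is at most $e^{\beta'g}\mathbf 1\{s\le g^3\}\le e^{Ig-(I-\beta')s^{1/3}}$.

If $\theta>0$, put $\alpha=\beta'\min\{1,\theta/I\}$. Then $\alpha<\theta$ and $0\le\beta'-\alpha\le(I-\theta)^+$. So $\beta'\|Q(s)\|\le\alpha\|Q(s)\|+(I-\theta)^+g$. Now (4) follows from Lemma 10 for the fixed matching $\kappa$, started after the first slot.

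Inequality (4) handles the event $d\le\sigma$. On each event $\sigma=s<d$, apply Lemma 10 to $\pi_0$ and then use (4). Since
$$\sum_{s\le d}e^{-cs^{1/3}-c\sqrt{d-s}}\le Ce^{-cd^{1/3}/2},$$
we obtain (3).

Finally let $\kappa=\kappa^*$. By Lemma 10, the time-out has probability at most $Ce^{-cg^{3/2}}$. By comparison with the stationary law, level $g$ is reached before the time-out with probability at most $Ug^3e^{-\theta^*(g-1)}$. ∎

### 7.3 Probing Rates and Certificates

Convex combinations of plans are plans. Insert such combinations between consecutive plans, with steps tending to zero on a compact exhaustion of $\mathcal S$. We may then assume that $n^{j+1}(\nu)-n^j(\nu)\to0$ for every $\nu$. This does not change the limits in Theorem 4.

Let $j(i)$ start at 1 and increase to infinity by unit steps. Put
$$\eta_i=i^{-1/5},\qquad\delta_i=\frac1{j(i)},\qquad a^i=n^{j(i)},\qquad\bar a^i=\frac1i\sum_{l=1}^ia^l .$$
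Let $\mathcal K_i$ be the compact set of instances at distance at least $\delta_i$ from the complement of $\mathcal S$. The optimal matching is constant on the open $\delta_i$-ball around any point of $\mathcal K_i$.

Choose $i_0$ large and let $j(i)$ grow slowly, so that for $i\ge i_0$ we have $4i^2|\mathcal M|\le e^i$, $\delta_i\ge1/\log i>4\eta_i$, and
$$\|n^j(\nu)\|\le\log i,\qquad\|n^j(\tilde\nu)-n^j(\nu)\|\le\delta_i\tag{5}$$
whenever $j\le j(i)$, $\nu\in\mathcal K_i$ and $\|\tilde\nu-\nu\|\le2\eta_i$. This is possible because, for any fixed value of $j(i)$, these conditions hold for all large $i$.

Before epoch $i_0$ there are no probes, and the certificates consist of an arbitrary matching and $g=1$.

**The test.** In epoch $i\ge i_0$, a *candidate* is a point $\hat\nu\in\mathcal K_i$ whose coordinates are multiples of $1/i$. Its *quotas* are
$$N_\kappa=\begin{cases}i^2,&\kappa=\kappa^*(\hat\nu),\\ \big\lceil i\big(\bar a^i_\kappa(\hat\nu)+2\delta_i\big)\big\rceil,&\text{otherwise.}\end{cases}$$
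The candidate *passes* if, for every $\kappa$:

- at least $N_\kappa$ probes of $\kappa$ were made before epoch $i$; and
- the $2U$ arrival and service frequencies in the first $N_\kappa$ of them are within $\eta_i$ of the corresponding coordinates of $\hat\nu$.

**If some candidate passes,** choose one and call it $\hat\nu_i$. Set $\rho_{i,\kappa}=4i^2$ for $\kappa=\kappa^*(\hat\nu_i)$, and $\rho_{i,\kappa}=a^i_\kappa(\hat\nu_i)+5\delta_i$ for the other matchings. The epoch issues
$$\hat\kappa_i=\kappa^*(\hat\nu_i),\qquad g_i=\big\lceil(i+i^{9/10})/\theta^*(\hat\nu_i)\big\rceil .$$

**If none passes,** set every rate to $4i^2$. At its end, the epoch issues $g_i=\lceil i^{3/2}\rceil$ and the matching with the most total service in its first $i^2$ probes. If some matching has fewer probes, the choice is arbitrary.

In both cases $\rho_{i,\kappa}\le4i^2$. Also $g_i\le2i^{3/2}$, because $\theta^*\ge4\delta_i$ on $\mathcal K_i$.

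All cycles end almost surely, by Lemma 11. Every matching is therefore probed infinitely often.

**Lemma 12.** Fix the true instance $\nu$. For all large $i$ the following hold.

(a) With probability at least $1-\exp(-i^{1/5})$, some candidate passes and $\|\hat\nu_i-\nu\|\le2\eta_i$.

(b) Outside an event $\mathcal B_i$ of probability at most $\exp(-i^{8/5})$,
$$\theta(\nu,\hat\kappa_i)\,g_i\ge i+\tfrac12i^{9/10},$$
and if $\hat\kappa_i\ne\kappa^*$, also $\theta(\nu,\hat\kappa_i)\,g_i\le i+2i^{9/10}$.

(c) If $\kappa\ne\kappa^*$ and $\theta(\nu,\kappa)>0$, then
$$\mathbb P[\hat\kappa_i=\kappa,\ \mathcal B_i^c]\le\exp\Big(-i\max\Big\{1,\frac{I(\nu)}{\theta(\nu,\kappa)}-1\Big\}-i^{19/20}\Big).$$

*Proof.* (a) Let $\mathcal E_l$ be the event that, for every matching and every $N\ge l/\log l$, the frequencies in its first $N$ probes are within $\eta_l/2$ of their means. Hoeffding's inequality gives $\mathbb P[\mathcal E_l^c]\le e^{-\sqrt l}$ for large $l$.

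On $\mathcal E_l$, every passing candidate is within $2\eta_l$ of $\nu$. So, whether or not one passes, (5) gives
$$\rho_{l,\kappa^*}=4l^2,\qquad\rho_{l,\kappa}\ge a^l_\kappa(\nu)+4\delta_l\quad(\kappa\ne\kappa^*).$$

Suppose $\mathcal E_l$ holds for all $\sqrt i\le l\le i$. The sum of $1/z$ over epoch $l$ is $1+O(e^{-l})$. Hence the probing probabilities before epoch $i$ add up to at least $3i^2$ for $\kappa^*$, and to at least
$$i\big(\bar a^i_\kappa(\nu)+4\delta_i\big)-C\sqrt i\log i$$
for every other $\kappa$. The grid point nearest to $\nu$ is a candidate. Its corresponding quotas are $i^2$ and at most $i(\bar a^i_\kappa(\nu)+3\delta_i)+1$.

For adapted Bernoulli variables $\xi_z$ with conditional means $q_z$, and numbers $0\le y<b$,
$$\mathbb P\Big[\sum\xi_z\le y,\ \sum q_z\ge b\Big]\le e^{-(b-y)^2/(2b)}.\tag{6}$$
This follows from the supermartingale $\exp\sum\big((1-e^{-s})q_z-s\xi_z\big)$ with $s=1-y/b$.

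By (6), the quotas are met except with probability $\exp(-ci/\log^3i)$. On $\mathcal E_i$ the nearest grid point then passes. Adding the failure probabilities proves (a).

(b) Let $\mathcal B_i$ be the union of two events:

- some frequency in the first $i^2$ probes of some matching is more than $\eta_i$ from its mean;
- no candidate passes, and some matching receives fewer than $i^2$ probes in epoch $i$.

Hoeffding's inequality and (6) give the stated probability. Outside $\mathcal B_i$, if no candidate passes then $\hat\kappa_i=\kappa^*$, and the claim holds.

Suppose instead that $\hat\nu_i$ passes, and put $\kappa=\hat\kappa_i$. Outside $\mathcal B_i$, the point $\hat\nu_i$ is within $2\eta_i$ of $\nu$ on the arrival rates and on the links of $\kappa$. Replace these coordinates by their true values, and call the result $\bar\nu$. Then $\bar\nu\in\mathcal S$ has optimal matching $\kappa$, and
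$$\theta^*(\bar\nu)=\theta(\nu,\kappa)>0,\qquad\theta^*(\hat\nu_i)=\theta(\nu,\kappa)+O(\eta_i).$$
Thus $\theta(\nu,\kappa)g_i=i+i^{9/10}+O(i^{4/5})$.

(c) Fix a candidate $\hat\nu$ with optimal matching $\kappa$ that is close to $\nu$ in the sense of (b), and form $\bar\nu$ as above. Then $\nu\in\mathrm{Alt}(\bar\nu)$ and $\|\nu-\bar\nu\|\ge\delta_i/2$. By (5), the quota of each $\kappa'\ne\kappa$ lies between $i(\bar a^i_{\kappa'}(\bar\nu)+\delta_i)$ and $Ci\log i$.

To pass, each service frequency must be within $3\eta_i$ of its coordinate in $\bar\nu$. Moving the first argument of $\mathrm{KL}(\cdot,\mu_{uk})$ by at most $3\eta_i$ changes it by at most $C\eta_i\log i$. By Chernoff's bound and independence, the candidate passes with probability at most
$$\exp\Big(-i\sum_{\kappa'\ne\kappa}\big(\bar a^i_{\kappa'}(\bar\nu)+\delta_i\big)\mathrm{KL}_{\kappa'}(\bar\nu,\nu)+Ci^{4/5}\log^2i\Big).$$

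Since $\bar a^i(\bar\nu)\in\mathcal N_I(\bar\nu)$, the terms in $\bar a^i$ sum to at least $\max\{1,I(\nu)/\theta(\nu,\kappa)-1\}$. By Pinsker's inequality, the terms in $\delta_i$ sum to at least $\delta_i^3/2\ge1/(2\log^3i)$. A union bound over at most $i^{U+UK}$ candidates proves (c). ∎

### 7.4 Proof of Theorem 4

Fix $\nu$, write $I=I(\nu)$, and let $0<\beta<I$.

**Step 1: the overflow exponent.** Let
$$\Xi=\sup_i\exp\{(I-\theta(\nu,\hat\kappa_i))^+g_i\}.$$
By Lemma 3(c), a certificate with the optimal matching contributes 1. By Lemma 12, the expectation of the $i$th term on the event $\hat\kappa_i\ne\kappa^*$ is, for large $i$, at most
$$\exp\big(2Ii^{3/2}-i^{8/5}\big)+|\mathcal M|\exp\big(Ci^{9/10}-i^{19/20}\big).$$
In the second term, the factor $\exp\{i(I/\theta(\nu,\kappa)-1)^+\}$ from part (b) has been cancelled by part (c). The bound is summable, so $\mathbb E\Xi<\infty$.

Decompose by the last time before $t$ at which the system was empty, and apply (3):
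$$\sup_t\mathbb Ee^{\beta\|Q(t)\|}\le1+C\,\mathbb E[\Xi]\sum_{d\ge1}e^{-cd^{1/3}}<\infty.\tag{7}$$
Since $\beta<I$ was arbitrary, $J(\nu)\ge I$.

**Step 2: only probes contribute to the regret.** Let $t$ be large and $\ell=\log t$. Slot $t$ belongs to cycle number $Z(t)=\#\{0\le s<t:Q(s)=0\}$.

The first $t$ cycles have $g\le2\ell^{3/2}$. By (3), the event $\mathcal L_t$ that one of them lasts more than $\ell^5$ slots has probability at most $t^{-3}$. Outside $\mathcal L_t$:

- the current cycle began at most $\ell^5$ slots ago;
- $t/\ell^5\le Z(t)\le t$;
- the current certificate has index $i\in[\ell-6\log\ell,\ell]$.

Call a slot *exceptional* if its cycle enters recovery or has a certificate with a suboptimal matching. By Lemma 12(b,c), except with probability $t^{-1}\exp(-\ell^{9/10})$, all certificates in the above range have the optimal matching and satisfy $\theta^*g_i\ge\ell+\ell^{9/10}/3$. Apply the last claim of Lemma 11 at each possible starting time of the current cycle. This gives
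$$\mathbb P[\text{slot }t\text{ is exceptional}]\le t^{-1}\exp(-\ell^{9/10}/4).$$

By (2), $p_{u,d}(x)\le e^{\beta x-cd}$. Together with (7), this shows that the terms with $t-s>\ell^2$ in Lemma 1 total $o(1/t)$. The exceptional slots among the remaining terms also contribute $o(1/t)$.

Every other suboptimal slot is a probe, and a probe starts from the empty state. Let $P_\kappa(t)$ be the probability that slot $t$ is a probe of $\kappa$. Then
$$\Psi_u(t)=\lambda_u\sum_{0\le d\le\ell^2}p_{u,d}(1)\sum_\kappa\Delta_{u\kappa_u}P_\kappa(t-d)+o(1/t).\tag{8}$$

**Step 3: the probing probability.** By construction,
$$tP_\kappa(t)=\mathbb E\Big[\rho_{\lfloor\log Z(t)\rfloor,\kappa}\,\frac t{Z(t)};\ Q(t-1)=0\Big].\tag{9}$$
The integrand is at most $t$, and outside $\mathcal L_t$ it is at most $4\ell^7$. So (8) gives the coarse bound $\Psi_u(t)=O(\ell^7/t)$. Since $Q\ge Q^*$, it follows that $\mathbb P[Q(t)\ne Q^*(t)]=O(\ell^7/t)$.

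The genie's cycle lengths are i.i.d. and aperiodic, and have finite variance by Lemma 10. Write $1/q$ for their mean. The renewal theorem and the coarse bound give $\mathbb P[Q(t-1)=0]\to q$.

The genie's cycle count is at least $Z(t)$, and exceeds it by $O(\ell^8)$ in expectation. By the inequalities of Chebyshev and Markov, for each fixed $\zeta\in(0,q)$,
$$\mathbb P\big[|Z(t)/t-q|>\zeta\big]=O(\ell^8/t).$$

Consider the event that $|Z(t)/t-q|\le\zeta$ and that the conclusion of Lemma 12(a) holds for all $i\in[\ell/2,\ell]$. Its complement has probability $o(\ell^{-7})$, and so contributes $o(1)$ to (9).

On this event $\log Z(t)=\ell+O(1)$. By (5) and the slow variation of the plans, the rate in (9) equals $a^{\lfloor\ell\rfloor}_\kappa(\nu)+o(1)$ for $\kappa\ne\kappa^*$. Letting $\zeta\downarrow0$ gives
$$tP_\kappa(t)=(1+o(1))\,a^{\lfloor\ell\rfloor}_\kappa(\nu)+o(1).$$

Substitute this in (8) and use $\sum_dp_{u,d}(1)=1/\epsilon_u$:
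$$t\Psi_u(t)=(1+o(1))\,G_u\big(\nu,a^{\lfloor\ell\rfloor}(\nu)\big)+o(1).$$
This proves the theorem. ∎

### 7.5 Proofs of Corollary 5 and Theorem 6

**Lemma 13.** Let $I$ be regular, with $0\le I\le\theta^*$. Then $\mathcal N_I(\nu)$ is nonempty. If $n\in\mathcal N_I(\nu)$ and $\zeta>0$, then $n+\zeta\mathbf 1\in\mathcal N_I(\tilde\nu)$ for all $\tilde\nu$ near $\nu$.

*Proof.* For $\nu'\in\mathrm{Alt}(\nu)$, put $\Sigma=\sum_\kappa\mathrm{KL}_\kappa(\nu,\nu')$. Since $\nu'$ lies outside a fixed ball around $\nu$, we have $\Sigma\ge c$. The inequality
$$\mathrm{KL}(p,p')\ge\min\{p,1-p\}\,|\phi(p')|-\log2$$
gives $|\phi(\mu'_{uk})|\le C\Sigma$, and hence $I(\nu')\le C\Sigma$. So every large constant vector belongs to $\mathcal N_I(\nu)$.

Now let $\tilde\nu$ be within a small distance $\xi$ of $\nu$ in log-odds, and let $\tilde\nu'\in\mathrm{Alt}(\tilde\nu)$. For each $u$, shift all log-odds in row $u$ of $\tilde\mu'$ by $\phi(\mu^*_u)-\phi(\tilde\mu^*_u)$. Also replace the arrival rates by $\lambda$. The order within each row is preserved. We therefore obtain $\nu'\in\mathrm{Alt}(\nu)$ within $\xi$ of $\tilde\nu'$ in log-odds.

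Write $H$ for the binary entropy, so that
$$\mathrm{KL}(p,p')=-H(p)-p\,\phi(p')+\log\big(1+e^{\phi(p')}\big).$$
Passing from $(\nu,\nu')$ to $(\tilde\nu,\tilde\nu')$ thus changes each divergence by at most $C\xi\Sigma$. By regularity, it changes the right side of (1) by $o(1)\Sigma$ as $\xi\to0$, uniformly in $\tilde\nu'$. Adding $\zeta\mathbf 1$ to $n$ provides a margin $\zeta\Sigma$, which covers both errors for small $\xi$. ∎

The lemma lets us construct plans. Let $f(\nu,n)$ be continuous, and convex in $n$. Suppose each $\nu$ has some $n\in\mathcal N_I(\nu)$ with $f(\nu,n)<0$. By the lemma, each $\nu$ has a neighborhood on which one fixed vector is feasible and satisfies $f<0$. A locally finite partition of unity combines these vectors into a plan with $f(\nu,n(\nu))<0$ everywhere.

*Proof of Corollary 5.* Taking $f=-1$ gives a plan for the regular function $\theta^*$. This is also a plan for every $I\le\theta^*$. Apply Lemma 3 and Theorem 4. ∎

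*Proof of Theorem 6.* The lower bounds follow from Theorem 2. For the upper bounds, Lemma 3(a) supplies $\pi_0$.

In (a), construct $n^j$ from $f=\max_u(G_u-r_u)-1/j$.

In (b), Lemma 13 shows that $V$ is finite and upper semicontinuous. By Baire's theorem it is a decreasing limit of continuous functions $V^{(j)}$. Construct $n^j$ from $f=w\cdot G-V^{(j)}-1/j$. Then $w\cdot G(\nu,n^j(\nu))\to V(\nu)$.

Theorem 4 completes both cases. ∎

## 8 Proof of the Lower Bound

Let $T_\kappa(t)$ count the uses of $\kappa$ up to time $t$. For two parameter vectors $\nu,\nu'$ with equal arrival rates, let $L(t)$ be the log-likelihood ratio of the history under $\nu$ against $\nu'$. For any event $\mathcal A$ of that history, the chain rule and data processing give
$$\mathbb E_\nu L(t)=\sum_\kappa\mathbb E_\nu[T_\kappa(t)]\,\mathrm{KL}_\kappa(\nu,\nu')\ \ge\ \mathbb P_\nu[\mathcal A]\log\frac1{\mathbb P_{\nu'}[\mathcal A]}-\log2.\tag{10}$$

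### 8.1 Proof of Theorem 2

The arrival $A_u(s)$ is independent of the matching in slot $s$. So Lemma 1 gives
$$\sum_{t\le2T}\Psi_u(t)\ge\Big(\frac{\lambda_u}{\epsilon_u}-o(1)\Big)\sum_\kappa\Delta_{u\kappa_u}\mathbb ET_\kappa(T).$$
Log-consistency therefore implies $\mathbb ET_\kappa(T)=O(\log T)$ for every suboptimal matching, on every instance.

Fix $\nu$. Restrict $T$ to a subsequence along which $\mathbb E_\nu T_\kappa(T)/\log T\to n_\kappa$ for all $\kappa\ne\kappa^*$, and set $n_{\kappa^*}=0$. The inequalities of the theorem hold for this $n$. It remains to show that $n\in\mathcal N_I(\nu)$.

Fix $\nu'\in\mathrm{Alt}(\nu)$, and let $D$ be the left side of (1). The event $T_{\kappa^*(\nu)}(T)>T/2$ has probability $1-o(1)$ under $\nu$ and $O(\log T/T)$ under $\nu'$. So (10) gives $D\ge1$.

For the second constraint, write $\theta=\theta^*(\nu)$, and let queue $u$ attain the minimum that defines it. Fix $\zeta\in(0,1)$ and put
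$$x=\lfloor(1-\zeta)\log T/\theta\rfloor,\qquad h=\lceil2x/\epsilon_u\rceil .$$
The interval $(T/2,T]$ contains at least $cT/\log T$ disjoint windows of length $h$. In one of them, say $(s,s+h]$, the expected number of suboptimal slots under $\nu$ is $O(\log^2T/T)$. Consider three events.

- $\mathcal A_1$: the policy uses $\kappa^*(\nu)$ throughout the window. By the choice of window, $\mathbb P_\nu[\mathcal A_1^c]=O(\log^2T/T)$.

- $\mathcal A_2$: $L(s)\le(D+\zeta)\log T$. We have $\mathbb E_\nu L(s)\le(D+o(1))\log T$ and $\mathbb E_\nu L(s)^-\le\mathbb E_\nu e^{-L(s)}=1$. Markov's inequality for $L(s)^+$ gives $\mathbb P_\nu[\mathcal A_2]\ge c$.

- $\mathcal A_3$: the walk with steps $A_u-S_u^*$, started at time $s$, reaches $x$ within the window. Exchanging $\lambda_u$ and $\mu_u^*$ gives this walk drift $+\epsilon_u$, and it then reaches $x$ in time with probability $1-o(1)$. At the hitting time, the likelihood ratio of the original law to the exchanged law is exactly $e^{-\theta x}$. Hence $\mathbb P_\nu[\mathcal A_3]\ge\frac12T^{-1+\zeta}$.

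The events $\mathcal A_2$ and $\mathcal A_3$ are independent. So $\mathcal A=\mathcal A_1\cap\mathcal A_2\cap\mathcal A_3$ satisfies $\mathbb P_\nu[\mathcal A]\ge cT^{-1+\zeta}$.

On $\mathcal A_1$ the observed services in the window equal $S^*$. Thus $\mathcal A$ is an event of the observed history. The two instances agree on everything observed in the window, so $L(s+h)=L(s)$ on $\mathcal A$. Therefore
$$\mathbb P_{\nu'}[\mathcal A]=\mathbb E_\nu\big[e^{-L(s+h)};\ \mathcal A\big]\ge cT^{-1-D}.$$

On $\mathcal A$, queue $u$ is at least $x$ at some time in the window. Hence
$$\sup_t\mathbb P_{\nu'}\big[\|Q(t)\|\ge x\big]\ge cT^{-1-D}/h .$$
Let $T\to\infty$ and then $\zeta\downarrow0$. We obtain
$$I(\nu')\le J(\nu')\le(1+D)\,\theta^*(\nu).$$
Together with $D\ge1$, this is (1). ∎

### 8.2 Proofs for the Single Queue

*Proof of Proposition 7.* Consider an unstable system $\nu=(\lambda,\mu)$, with $b=\max_k\mu_k<\lambda$. For each $\zeta>0$, we have $Q(T)\ge(\lambda-b-\zeta)T$ with probability tending to one. So for $\nu'=(\lambda,\mu')\in\mathcal S$, (10) gives
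$$J(\nu')\le\liminf_{T\to\infty}\frac{\mathbb E_\nu L(T)}{(\lambda-b)T}.\tag{11}$$

(a) Sufficiency is Corollary 5. For necessity, let all service rates in $\nu$ equal $b$. Some server $k$ has $\mathbb E_\nu T_k(T)\le T/K$ for infinitely many $T$. Raise its rate to $p>\lambda$ to obtain $\nu'$. Then (11) gives
$$\gamma\big(\phi(p)-\phi(\lambda)\big)\le\frac{\mathrm{KL}(b,p)}{K(\lambda-b)} .$$
Let $p\uparrow1$ and then $\lambda\uparrow1$.

(b) Let $\nu'\in\mathcal S$ have $\mu'_k<\lambda$. Form $\nu$ by keeping that rate and making every other rate smaller than it. The policy ignores arrivals, so its schedule has the same law as on a stable instance with these service rates. Hence $\mathbb E_\nu L(T)=o(T)$, and (11) gives $J(\nu')=0$. ∎

*Proof of Corollary 8.* Suppose the best server of $\nu'\in\mathrm{Alt}(\nu)$ is $k$, with rate $p>\mu^*$. Then $I(\nu')=\gamma(\phi(p)-\phi(\lambda))$. The left side of (1) is smallest when all other rates are unchanged. The constraints therefore separate by server, and Theorem 6(b) gives the formula.

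As $\lambda\uparrow\mu^*$, we have $\theta^*\sim\epsilon/(\mu^*(1-\mu^*))$. The numerator inside the supremum, multiplied by $\theta^*$, equals $\gamma(\phi(p)-\phi(\mu^*))+O(\theta^*)$ uniformly in $p$. The denominators are bounded away from zero, so the limit follows. It is finite because $\phi(p)/\mathrm{KL}(\mu_k,p)\to1/(1-\mu_k)$ as $p\uparrow1$. ∎

*Proof of Corollary 9.* Put $n^0_k(\nu)=1/\mathrm{KL}(\mu_k,\mu^*)$ for suboptimal $k$, and $n^0_{\kappa^*}=0$. Every feasible vector dominates $n^0$, whose cost is $V_0$. By Theorems 2 and 4, an efficient policy with $J\ge I$ exists exactly when $n^0$ is a plan for $I$.

The constraints with right side 1 hold automatically. The others say that, for every $\nu'$,
$$I(\nu')\le\big(\phi(\mu'_k)-\phi(\lambda)\big)\Bigg(1+\sum_{j\ne k}\frac{\mathrm{KL}(y_j,\mu'_j)}{\mathrm{KL}(y_j,\mu'_k)}\Bigg)$$
for all servers $k$ that are suboptimal in $\nu'$ with $\mu'_k>\lambda$, and all $y_j\in(0,\mu'_k)$. We minimize each summand.

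If $\mu'_j<\mu'_k$, the infimum is zero. Otherwise put $R=\log(1-\mu'_j)/\log(1-\mu'_k)\ge1$. The function
$$y\mapsto\mathrm{KL}(y,\mu'_j)-R\,\mathrm{KL}(y,\mu'_k)$$
is concave, vanishes at $0$, and is nonnegative at $\mu'_k$. So the ratio is at least $R$, and it tends to $R$ as $y\downarrow0$. The condition is therefore $I\le\Gamma$.

Finally, $\min\{\theta^*/K,\Gamma\}$ is positive, and is admissible by Corollary 5. ∎
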